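# THE WORST CASE ERROR OF SECOND ORDER AND BOOTSTRAP APPROXIMATIONS TO STUDENT'S t STATISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloznelis and Putter bounded the remainder of the one-term Edgeworth expansion for Student's statistic by $c\beta_4/(\rho^2N)$, where $\beta_4$ is the kurtosis and $\rho$ the Cramér characteristic of the observations. We improve this to $c(\beta_4+\sqrt{\beta_4/\rho})/N$ and construct extremal laws. Over the laws with $\beta_4\le\beta$ and $\rho\ge r$, the largest remainder is asymptotic to $(4N)^{-1}\sqrt{\pi(\beta-1)/(er)}$, provided that $Nr\to\infty$, $\beta r\to0$ and $\beta$ stays away from 1. Suppose also that $\beta$ is fixed, that $Nr/\ln N\to\infty$, and that the standardized sixth moment is bounded by a constant exceeding $\beta^2$. Then the same quantity is the minimax error, in probability, of estimating the distribution function of the statistic. The empirical Edgeworth expansion attains it, and the bootstrap misses it by exactly a factor of two.

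## 1. Introduction and Results

Let $X,X_1,X_2,\dots$ be independent observations from a law with mean $\mu$, variance $\sigma^2>0$ and finite third moment. Put
$$\beta_j=\mathbf E|X-\mu|^j/\sigma^j,\qquad \kappa_3=\mathbf E(X-\mu)^3/\sigma^3,\qquad f(t)=\mathbf E\,e^{it(X-\mu)/\sigma}.$$
Let $\overline X$ and $\hat\sigma^2$ be the mean and variance of the empirical law of $X_1,\dots,X_N$. We study
$$F(x)=\mathbf P\{\sqrt N(\overline X-\mu)/\hat\sigma\le x\},$$
where $0/0=0$, and the ratio is $\pm\infty$ if only the denominator vanishes. The one-term Edgeworth expansion of $F$ and its remainder are
$$G(x)=\Phi(x)+\frac{\kappa_3}{6\sqrt N}(2x^2+1)\varphi(x),\qquad \Delta_N=\|F-G\|.$$
Here $\varphi=\Phi'$ is the standard normal density and $\|\cdot\|$ is the supremum norm. The smoothness of the law is measured by the Cramér characteristic
$$\rho_u=1-\sup\{|f(t)|:\ 1/(9\beta_3)\le|t|\le u\},\quad 1\le u\le\infty,\qquad \rho=\rho_{\sqrt N}.$$

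Expansions of $F$ go back to Chung (1946). Hall (1987) established them for non-singular laws under minimal moment conditions. Bentkus and Götze (1996) proved the Berry–Esseen bound $\|F-\Phi\|\le c\beta_3/\sqrt N$. Building on Bentkus, Götze and van Zwet (1997), Bloznelis and Putter (1998, Theorem 3) showed that
$$\Delta_N\le \frac{c\,\beta_4}{\rho^2N}.\tag{1.1}$$
Later Hall and Wang (2004) identified the leading term of $F-\Phi$ without moment conditions, and Beckedorf and Rohde (2022) gave non-uniform expansions for self-normalized sums. We know of no earlier uniform improvement of the factor $\beta_4\rho^{-2}$ in (1.1), and of no lower bound for its dependence on $\rho$.

It is not obvious that any power of $1/\rho$ is needed. For the standardized mean $\sqrt N(\overline X-\mu)/\sigma$, Esseen's smoothing inequality bounds the corresponding remainder by $c(\beta_4/N+e^{-N\rho}\ln(\beta_4N))$; see Bobkov (2017, Lemma 2.1). In this paper we find the correct power for Student's statistic, and the constant in front of it. Write
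$$c_*=\frac{\pi\varphi(1)}{\sqrt8}=\frac14\sqrt{\frac\pi e}=0.2687\ldots$$

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $c(\varepsilon)$ such that, whenever $N\ge2$, $\beta_4<\infty$ and $\rho>0$,*
$$\Delta_N\le\frac{c_*+\varepsilon}{N}\sqrt{\frac{\beta_4-1}{\rho}}+c(\varepsilon)\Big(\frac{\beta_4}N+\frac{\sqrt{\beta_4/N}}{1+N\rho}\Big).\tag{1.2}$$
*In particular, with an absolute constant $c$,*
$$\Delta_N\le\frac cN\Big(\beta_4+\sqrt{\beta_4/\rho}\Big).\tag{1.3}$$

Our main result is that the first term of (1.2) cannot be reduced. Let $\mathcal P_N(\beta,r)$ be the class of laws with $\beta_4\le\beta$ and $\rho\ge r$. Put
$$\mathcal D_N(\beta,r)=\sup_{\mathcal P_N(\beta,r)}\Delta_N,\qquad \mathcal E_N=\frac{c_*}N\sqrt{\frac{\beta-1}r}.$$

**Theorem 2.** *Let $\beta$ and $r$ depend on $N$ in such a way that*
$$\liminf\beta>1,\qquad Nr\to\infty,\qquad \beta r\to0.\tag{1.4}$$
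*Then $\mathcal D_N(\beta,r)/\mathcal E_N\to1$. This remains true if the supremum is restricted to laws with bounded support and $\rho_\infty\ge r$.*

Thus $\rho^{-2}$ in (1.1) can be replaced by $\rho^{-1/2}$, and by no smaller power of $1/\rho$. Outside the range (1.4) we determine the order of the worst case, though not the constant.

**Theorem 3.** *There is an absolute constant $r_0>0$ such that, for $4\le\beta\le N$ and $1/N\le r\le r_0$, the ratio of $\mathcal D_N(\beta,r)$ to*
$$\min\Big\{\frac{\beta+\sqrt{\beta/r}}N,\ \frac1{\sqrt{Nr}}\Big\}$$
*lies between two positive absolute constants.*

**Bootstrap.** One may hope that an approximation computed from the data does better than $G$. Let $F^*$ and $G^*$ denote the functions $F$ and $G$ of the empirical law, defined arbitrarily if $\hat\sigma=0$. These are the bootstrap estimator and the empirical Edgeworth expansion.

**Theorem 4.** *Fix $\beta>1$ and $B>\beta^2$. Let $r\to0$ and $Nr/\ln N\to\infty$. For an estimator $\hat F$ based on $X_1,\dots,X_N$ put*
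$$\Pi_N(\hat F,\lambda)=\sup\mathbf P\{\|\hat F-F\|>\lambda\mathcal E_N\},$$
*the supremum being over the laws in $\mathcal P_N(\beta,r)$ with $\beta_6\le B$. Then:*

*(i) $\inf_{\hat F}\Pi_N(\hat F,\lambda)\to1$ for $0<\lambda<1$;*

*(ii) $\Pi_N(G^*,\lambda)\to0$ for $\lambda>1$;*

*(iii) $\Pi_N(F^*,\lambda)\to0$ for $\lambda>2$, whereas $\liminf\Pi_N(F^*,\lambda)\ge2-\lambda$ for $1\le\lambda<2$.*

By comparison, Beran (1982) found estimators of both kinds to be asymptotically minimax for a smoothed loss. For a fixed smooth law, Bhattacharya and Qumsiyeh (1989) found the bootstrap of a Studentized statistic to be the more accurate of the two. Theorems 2–4 concern the worst case, and our extremal laws depend on $N$.

The source of the error is the following. If $\mu=0$ and $\sigma=1$, the value $F(x)$ is governed by the sum of the variables $X_i-xX_i^2/(2\sqrt N)$. These can be almost lattice even though $N\rho$ is large. A sawtooth term of the kind found by Esseen (1945) then appears in a short window around $x$. Its height is known, but its phase cannot be estimated. The bootstrap reproduces the height with a random phase.

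The closest earlier construction is due to Götze and van Zwet; see Götze and Bloznelis (2021, Example 1). It is a $U$-statistic, with a kernel depending on $N$, whose linear and quadratic parts combine into a hidden lattice and cause oscillations of order $1/N$. Lattice laws also give the asymptotically best Berry–Esseen constant (Esseen, 1956), and they spoil the second order accuracy of the bootstrap of the mean (Singh, 1981).

**Remark.** The proofs show that Theorems 1, 2 and 4 also hold for the self-normalized sum
$$R=\sum\nolimits_{i\le N}(X_i-\mu)\Big/\Big(\sum\nolimits_{i\le N}(X_i-\mu)^2\Big)^{1/2}.$$

## 2. Proofs

We use the standard linearization of self-normalized sums, as in Jing, Shao and Wang (2003) and Hall and Wang (2004). We also use sample splitting and Prawitz's (1972) smoothing, as did Bentkus, Götze and van Zwet (1997) and Bloznelis and Putter (1998). The inequality (1.1) itself is not used.

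The letters $c,c_1,C$ denote positive absolute constants, and $\varepsilon\in(0,1/2)$ is fixed. We write $A\ll A'$ if $|A|\le c(\varepsilon)A'$. In the proof of Proposition 2.1 and in Section 3, $O(\cdot)$ has the same meaning. For sequences of laws, the symbols $O,o,\sim,\asymp$ refer to $N\to\infty$. The fractional part of $y$ is $\operatorname{fr}(y)$.

Let $\tilde F$ be the distribution function of $R$. Put $\tilde\Delta_N=\|\tilde F-G\|$ and $\kappa=\kappa_3/\sqrt N$. Student's statistic equals $R/\sqrt{1-R^2/N}$, and $|R|\le\sqrt N$. Hence
$$F(y)=\tilde F\big(y/\sqrt{1+y^2/N}\big),\qquad|\Delta_N-\tilde\Delta_N|\le c(1+|\kappa|)/N.\tag{2.1}$$
With $X'=(X-\mu)/(\sigma\sqrt N)$, define
$$Y=\max\{-1,\min\{1,X'\}\},\qquad\delta=N\,\mathbf E\min\{|X'|^3,|X'|^4\},\qquad v=N\operatorname{Var}(Y^2).$$

The theorems rest on two propositions. The first needs only three moments.

**Proposition 2.1.** *Let $N\ge2$, $u\ge1$ and $M=N\rho_u>0$. Then*
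$$\max\{\Delta_N,\tilde\Delta_N\}\le(c_*+\varepsilon)\sqrt{\frac vM}+c(\varepsilon)\Big(\delta+\frac{\sqrt\delta}{1+M}+\frac1{u\sqrt N}\Big).$$

**Proposition 2.2.** *Assume (1.4). For each $N$ let a law and numbers $a,h>0$ be given, and put*
$$x=\frac{2a\sigma\sqrt N}{1-2a\mu},\qquad\ell=\frac h{(1-2a\mu)\sigma\sqrt N}.\tag{2.2}$$
*Write $X-aX^2=h(k+\zeta)$, where $k$ is an integer and $-1/2<\zeta\le1/2$. Suppose that*

*(E1) $|X-\mu|\le\sigma\sqrt N$ a.s., $\ \beta_4\le(1+o(1))\beta$, and $\rho_{\sqrt N/2}\ge(1-o(1))r$;*

*(E2) $N\mathbf Ek$ is an integer and $N\mathbf E\zeta^2\to0$;*

*(E3) $x\to1$ and $\varphi(1)\ell\sim2\mathcal E_N$.*

*Then, uniformly over $y$ with $|y-x|\le\sqrt\ell$ and $\varepsilon\le\operatorname{fr}(y/\ell)\le1-\varepsilon$,*
$$\tilde F(y)-G(y)=\mathcal E_N\big(1-2\operatorname{fr}(y/\ell)+o(1)\big).\tag{2.3}$$

Note that (1.4) implies
$$\mathcal E_N\to0,\qquad\beta/N=o(\mathcal E_N),\qquad\sqrt{\beta/N}\big/(Nr)=o(\mathcal E_N).\tag{2.4}$$

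*Proof of Theorem 1.* Take $u=\sqrt N$ in Proposition 2.1, and use $\delta\le\beta_4/N$ and $v\le(\beta_4-1)/N$ from Lemma 4.2. This gives (1.2). Since $1+N\rho\ge\sqrt{N\rho}$, (1.3) follows. ∎

*Proof of Theorem 2.* The upper bound follows from (1.2) and (2.4). We construct the extremal laws.

Fix a bounded symmetric random variable $U$ with a density, such that $\mathbf EU^2=1$ and $m_4:=\mathbf EU^4<\liminf\beta$. This is possible because $|U|$ can be taken close to 1. Note that $m_4>1$. For small $\gamma>0$ define positive numbers $p_0,s,a,h,\nu$ by
$$p_0=\frac{(1+\gamma)m_4}\beta,\qquad s^2p_0(m_4-p_0)=2(1+\gamma)r,$$
$$a=\frac1{2\sqrt{p_0N}},\qquad h=\frac{2\pi a}s,\qquad\nu=ah\sqrt s.$$
Then $p_0$ stays away from 1. Also $s\asymp\sqrt{\beta r}\to0$ and $h\asymp(Nr)^{-1/2}\to0$, and so $a\to0$.

Let $Z$ be the multiple of $h$ nearest to $U$. Let $U'$ be uniform on $[-1,1]$ and let $\chi$ be a Bernoulli variable with mean $p$, with $U,U',\chi$ independent. Denote by $P_p$ the law of
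$$X=\chi X_0,\qquad X_0=Z+aZ^2+\nu U'.\tag{2.5}$$
We allow any $p$ with $|p/p_0-1|\le N^{-1/2}$. This freedom is needed for Theorem 4.

We have $\mu=O(pa)$ and $\mathbf E|X-\mu|^j\sim p\,\mathbf E|U|^j$ for fixed $j\ge2$. Thus
$$\sigma^2\sim p,\qquad\beta_4\sim\beta/(1+\gamma),\qquad\sigma\beta_3\to\mathbf E|U|^3.$$
By the last relation, $\rho_\infty$ involves $\mathbf Ee^{i\tau X}$ only for $|\tau|$ bounded away from zero. Lemma 4.3 therefore gives $\rho_\infty\ge(1+\gamma-o(1))r$. So for fixed $\gamma$ and large $N$, all the laws $P_p$ satisfy $\beta_4\le\beta$ and $\rho_\infty\ge r$. The same is then true if $\gamma=\gamma_N$ tends to zero slowly enough, which we assume from now on.

Condition (E1) holds because $X$ is uniformly bounded and $\sigma^2N\to\infty$. Next,
$$X-aX^2=\chi\big(Z+O(a^2+\nu)\big).$$
Hence $k=\chi Z/h$ and $\zeta=\chi\cdot O(a\sqrt s)$. By symmetry $\mathbf Ek=0$, and $N\mathbf E\zeta^2=O(s)$. This is (E2). Finally, $x\to1$ and
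$$\ell\sim\frac{h}{\sqrt{p_0N}}=\frac\pi{sp_0N}\sim\frac\pi N\sqrt{\frac{\beta-1}{2r}},$$
which is (E3).

Apply (2.3) at a point with $\operatorname{fr}(y/\ell)=\varepsilon$. In view of (2.1) and (2.4), we get $\Delta_N\ge(1-2\varepsilon-o(1))\mathcal E_N$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3.* One upper bound is (1.3). For the other, the inequality $1-|f(t)|\le t^2/2$ at $t=1/(9\beta_3)$ gives $\beta_3\le r^{-1/2}$. By Lemma 4.2, $v\le\delta\le(Nr)^{-1/2}\le1$. Proposition 2.1 now yields $\Delta_N\le c(Nr)^{-1/2}$.

We turn to the lower bound. Theorem 2 holds along every sequence satisfying (1.4). Hence there is $C\ge1$ such that $\mathcal D_N(\beta,r)\ge\mathcal E_N/2$ whenever $\beta\ge4$, $Nr\ge C$ and $\beta r\le1/C$. If $\beta r\le C^{-2}$, it follows that
$$\mathcal D_N(\beta,r)\ge\mathcal D_N(\beta,Cr)\ge c\sqrt{\beta/r}\big/N.$$
This suffices, because here $\sqrt{\beta/r}\ge\beta$.

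If $\beta r>C^{-2}$, then $\sqrt{\beta/r}\le C\beta$. It is then enough to show that
$$\mathcal D_N(\beta,r)\ge c\alpha,\qquad\alpha=c_1\min\{\beta/N,(Nr)^{-1/2}\}.$$
Let $X$ take each of the values $\pm\sqrt N$ with probability $\alpha/(2N)$, and be standard normal otherwise. Then
$$1\le\sigma^2\le2,\qquad\beta_4\le3+c_1\beta,\qquad\beta_3\le2+c_1r^{-1/2}.$$
The normal component gives $\rho\ge c\beta_3^{-2}$. For small $c_1$ and $r_0$, both this law and the standard normal law therefore belong to $\mathcal P_N(\beta,r)$.

Given the $|X_i|$, the sum $R$ has the form $\sum\pm b_i$ with independent signs and $\sum b_i^2=1$. For $|t|\le1$ its conditional characteristic function satisfies
$$\prod\cos(tb_i)\le\exp\Big\{-\frac{t^2}2-\frac{t^4}{12}\sum b_i^4\Big\}.$$
With probability at least $c\alpha$, one observation is $\pm\sqrt N$ and the squares of the others sum to at most $2N$. In that case $\sum b_i^4\ge1/9$. Thus $e^{-t^2/2}-\mathbf Ee^{itR}\ge c\alpha t^4$ for $|t|\le1$. Integrating against $(1-|t|)/(2\pi)$, we obtain $\int K\,d(\Phi-\tilde F)\ge c\alpha$, where
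$$K(w)=\frac1{2\pi}\Big(\frac{\sin(w/2)}{w/2}\Big)^2\tag{2.6}$$
is the Fejér kernel. Since $K$ has bounded variation and $G=\Phi$, (2.1) gives $\Delta_N\ge c\alpha-C/N$.

For the normal law, the classical expansion of Student's distribution gives $N(\Phi(1)-F(1))\to\varphi(1)$. As $N\ge1/r_0$, this law has $\Delta_N\ge c/N$. The two examples together give $\mathcal D_N(\beta,r)\ge c\alpha$. ∎

*Proof of Theorem 4. Upper bounds.* Take any sequence of admissible laws, standardized so that $\mu=0$ and $\sigma=1$. A star marks the characteristics of the empirical law. Since $\beta_6\le B$,
$$\kappa_3^*-\kappa_3=O_P(N^{-1/2}),\qquad\hat\sigma=1+o_P(1),\qquad\beta_j^*=\beta_j+o_P(1),\quad j=3,4.$$
Hence $\|G^*-G\|=O_P(1/N)=o_P(\mathcal E_N)$. Together with Theorem 2 this proves (ii).

For $|t|\le1/(9\beta_3)$, Taylor's formula gives
$$|f(t)|\le1-t^2/2+\beta_3|t|^3/6\le1-t^2/3.\tag{2.7}$$
As $r\to0$, we have $1-|f(t)|\ge r$ on the whole interval $[1/(18\beta_3),\sqrt N]$ for large $N$. For $t$ in this interval and $\theta\in[0,2\pi]$, the variables $1-\cos(tX_i-\theta)$ lie in $[0,2]$ and have mean at least $r$. By Chernoff's inequality, their average is below $(1-\varepsilon)r$ with probability at most $e^{-\varepsilon^2Nr/4}$.

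Apply this on a grid of mesh $1/N$ in $(t,\theta)$. The grid has $O(N^{5/2})$ points, the average has Lipschitz constant $O_P(1)$, and $Nr/\ln N\to\infty$. Minimizing over $\theta$, we conclude that
$$\rho^*_{\sqrt N/2}\ge(1-o_P(1))r.\tag{2.8}$$
Proposition 2.1, applied to the empirical law, gives $\|F^*-G^*\|\le(1+o_P(1))\mathcal E_N$. The first part of (iii) follows by the triangle inequality.

*Proof of (i).* Use the laws (2.5), with $U$ chosen so that also $\mathbf EU^6<B/\beta^2$. Then $\beta_6\sim\mathbf EU^6/p^2$, so $\beta_6\le B$ for large $N$. Now $p_0$ stays away from 0 and 1. Moreover $\ell=o(N^{-1/2})$ and $N\ell\to\infty$.

Regard (2.2) as functions of $p$. We have
$$\mu=p\,\mathbf EX_0,\qquad\sigma^2=p\,\mathbf EX_0^2-p^2(\mathbf EX_0)^2,$$
where $\mathbf EX_0\to0$ and $\mathbf EX_0^2\to1$. Hence the derivative of $\ln(1/\ell(p))$ is asymptotic to $1/(2p)$. Fix an integer $n$, and then $\varepsilon$ with $4n\varepsilon<1-\lambda$. There are $p_j=p_0+O(\ell)$ such that
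$$1/\ell(p_j)=1/\ell(p_0)+2j\varepsilon,\qquad j=1,\dots,n.$$
The corresponding values of $x$ and $\kappa_3$ differ by $O(\ell)$. In particular, the corresponding functions $G$ differ by $o(\mathcal E_N)$.

Let $F_j,\tilde F_j$ refer to $P_{p_j}$. For $i<j$ choose $y=x+O(\ell)$ with $\operatorname{fr}(y/\ell(p_i))=1-\varepsilon$. Since $y\to1$,
$$\operatorname{fr}(y/\ell(p_j))=(2(j-i)-1)\varepsilon+o(1).$$
By (2.1) and (2.3), for large $N$,
$$\|F_j-F_i\|\ge\tilde F_j(y)-\tilde F_i(y)=2\mathcal E_N\big(1-2(j-i)\varepsilon+o(1)\big)>2\lambda\mathcal E_N.$$
For any estimator, the $n$ events $\{\|\hat F-F_j\|\le\lambda\mathcal E_N\}$ are therefore disjoint.

The laws $P_{p_j}$ differ only in the mean of $\chi$. So the laws of the corresponding samples are at total variation distance $O(\sqrt N\ell)=o(1)$ from each other. Consequently, for some $j$, the $j$th event has probability at most $1/n+o(1)$ under $P_{p_j}$, uniformly in $\hat F$. Since $n$ is arbitrary, (i) follows.

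*The second part of (iii).* Sample from $P_{p_0}$, and consider the empirical law with the same $a$ and $h$. Its value of $N\mathbf Ek$ is the integer $\sum k_i$. Its value of $N\mathbf E\zeta^2$ is $\sum\zeta_i^2=o_P(1)$. Also
$$\ell^*/\ell=1+o_P(1),\qquad x^*-x=O_P(N^{-1/2})=o_P(\sqrt\ell).$$
Together with (2.8), this shows that (E1)–(E3) hold, with non-random $o(1)$ terms, on events of probability tending to one. Proposition 2.2 applies to every sequence of empirical laws taken from these events. Hence it applies uniformly on them.

Let $w$ be a multiple of $\ell$ nearest to $x$, and put $\Theta=\operatorname{fr}(w/\ell^*)$. Apply (2.3) to both laws at $y=w\pm\varepsilon\ell$. On the event $2\varepsilon\le\Theta\le1-2\varepsilon$, the difference $\tilde F-\tilde F^*$ at these two points equals $2\mathcal E_N(\Theta+o_P(1))$ and $2\mathcal E_N(\Theta-1+o_P(1))$. On this event, therefore,
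$$\|F^*-F\|\ge\big(2\max\{\Theta,1-\Theta\}-o_P(1)\big)\mathcal E_N.\tag{2.9}$$

It remains to find the limit law of $\Theta$. As $a=O(N^{-1/2})$,
$$(1-2a\overline X)\hat\sigma=(1-2a\mu)\sigma+\frac1{2\sigma N}\sum\big((X_i-\mu)^2-\sigma^2\big)+O_P(1/N).$$
Thus $w/\ell^*$ is a non-random number plus $\omega\sum(X_i-\mu)^2+o_P(1)$, where $\omega=w/(2\sigma h\sqrt N)\asymp\sqrt r$. The variable $(X-\mu)^2$ is uniformly bounded, and its variance stays away from zero. Since $\omega\to0$ and $N\omega^2\to\infty$,
$$\big|\mathbf Ee^{2\pi ij\omega(X-\mu)^2}\big|^N\to0\qquad\text{for every integer }j\ne0.$$
By Weyl's criterion, $\Theta$ is asymptotically uniform on $[0,1]$. For uniform $\Theta$ we have $\mathbf P\{2\max(\Theta,1-\Theta)>\lambda\}=2-\lambda$. Letting $\varepsilon\to0$ in (2.9) completes the proof. ∎

We now prove the two propositions. Let $Y_i$ be obtained from $X_i$ as $Y$ is from $X$. For $x\ge0$ put
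$$\eta_i=Y_i^2-1/N,\qquad\xi_i=Y_i-x\eta_i/2,$$
$$S=\sum Y_i,\qquad\eta=\sum\eta_i,\qquad V=\sqrt{1+\eta},\qquad W=\sum\xi_i.$$
The sums $S_A,\eta_A,W_A$ are taken over $i\in A$ only. We have $|V-1|\le|\eta|$ and
$$S-xV=W-x+x(V-1)^2/2.\tag{2.10}$$
Define $L=\sqrt N/(9\beta_3)$ and
$$H=\max\Big\{L,\ \min\Big\{u\sqrt N,\ (1+M)L,\ \frac{(1-\varepsilon)\sqrt{8M}}{x\sqrt v}\Big\}\Big\},$$
where the last fraction is infinite if $xv=0$. If $\delta\le1$, Lemma 4.2 gives $|\kappa|\le2\sqrt\delta$ and
$$\frac1H\le\frac1L\le18\sqrt\delta,\qquad\frac1H\le\frac1{u\sqrt N}+\frac{18\sqrt\delta}{1+M}+\frac{x\sqrt v}{(1-\varepsilon)\sqrt{8M}}.\tag{2.11}$$

*Proof of Proposition 2.1.* Both remainders are at most $1+c(\sqrt\delta+\delta)$. We may therefore assume that $\delta\le\delta_0$ for a small $\delta_0=\delta_0(\varepsilon)$. Then $N\ge1/(4\delta)$ is large, and by (2.1) it suffices to treat $\tilde\Delta_N$. Replacing $X$ by $-X$ and using the continuity of $G$, we need only consider $x\ge0$. By Lemma 4.2,
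$$\mathbf P\{R>x\}=\mathbf P\{S>xV\}+O(\delta),\qquad\mathbf P\{V<1/2\}\le2\mathbf E\eta^2\ll\delta.$$

If $x>2\ln(1/\delta)$, then $\mathbf P\{S>xV\}\le\mathbf P\{V<1/2\}+e^{-x/2}\mathbf Ee^S\ll\delta$, and also $1-G(x)\ll\delta$. So let $0\le x\le2\ln(1/\delta)$. We claim that
$$\mathbf P\{W>x\}\le\mathbf P\{S>xV\}\le\mathbf P\{W>x-\varepsilon/H\}+O(\delta).\tag{2.12}$$
The left inequality follows from (2.10). For the right one, we bound the probability of
$$\mathcal A=\{S>xV,\ V\ge1/2,\ W\le x-\varepsilon/H\}.$$

Split $\{1,\dots,N\}$ into three blocks $A_1,A_2,A_3$, each of size at least $N/4$. By (2.10), on $\mathcal A$ there are $j,j'$, possibly equal, with
$$\varepsilon/H\le x-W\le5x\eta_{A_j}^2,\qquad S_{A_{j'}}>x/6.$$
Fix $j,j'$, choose $i\notin\{j,j'\}$, and condition on the observations outside $A_i$. Then $W_{A_i}$ must fall into a given interval of length $5x\eta_{A_j}^2$, and this length is at least $\varepsilon/H$. Lemmas 3.2 and 4.2 give
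$$\mathbf P(\mathcal A)\ll\sum_{j,j'}\mathbf E\,x\eta_{A_j}^2\,\mathbb I\{S_{A_{j'}}>x/6\}\le xe^{-x/6}\sum_{j,j'}\mathbf E\,\eta_{A_j}^2\exp\{S_{A_{j'}}\}\ll\delta.$$
This proves (2.12).

Combining (2.12) with Lemma 3.3, we obtain
$$|\tilde F(x)-G(x)|\le(1+3\varepsilon)\frac{\pi\varphi(x)}H+O\Big(\delta+\frac{\sqrt\delta}{1+M}\Big).$$
Insert (2.11) and use $\pi x\varphi(x)/\sqrt8\le c_*$. The proposition follows after adjusting $\varepsilon$. ∎

*Proof of Proposition 2.2.* Take $u=\sqrt N/2$. By (E1), (E3), (2.4) and (2.11), we have $\delta=o(\ell)$ and $1/H=O(\ell)$. Proposition 2.1 gives
$$\tilde\Delta_N\le(1+o(1))\mathcal E_N.\tag{2.13}$$
By (E1) no truncation occurs, so $R=S/V$. With $x$ and $\ell$ as in (2.2), a direct calculation gives
$$\xi_i=\ell(k_i-\mathbf Ek)+\ell(\zeta_i-\mathbf E\zeta).$$
Split the indices into two blocks $A_1,A_2$, each of size at least $N/4$, and put
$$\Gamma_j=\eta_{A_j}^2+\ell\,\Big|\sum\nolimits_{i\in A_j}(\zeta_i-\mathbf E\zeta)\Big|.$$
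By (E2) and Lemma 4.2, $\mathbf E\Gamma_j=o(\ell)$ and $\operatorname{dist}(W,\ell\mathbb Z)\le\Gamma_1+\Gamma_2$.

Let $w\in\ell\mathbb Z$ with $|w-x|\le2\sqrt\ell$, and let $\mathcal I=[w+\varepsilon\ell,\,w+(1-\varepsilon)\ell]$. If $R\in\mathcal I$, then
$$|W-R|=\big|(R-x)(V-1)-x(V-1)^2/2\big|\le3\sqrt\ell\,|\eta|+\eta^2\le\varepsilon\ell/2+c(\varepsilon)\eta^2.$$
On the other hand, $\operatorname{dist}(R,\ell\mathbb Z)\ge\varepsilon\ell$. So the larger of the two $\Gamma_j$ satisfies $\ell\ll\Gamma_j$, and hence also $|W-w|\ll\Gamma_j$. For each $j$, condition on the block $A_j$ and apply Lemma 3.2 to the other block. Uniformly in $w$, this gives
$$\mathbf P\{R\in\mathcal I\}=O(\mathbf E\Gamma_1+\mathbf E\Gamma_2)=o(\ell).$$

Thus $\tilde F$ is constant on $\mathcal I$ up to $o(\ell)$, while $G'=\varphi(1)+o(1)$ there. Let $b_w$ be the value of $\tilde F-G$ at $w+\ell/2$. Then
$$\tilde F(y)-G(y)=b_w+\mathcal E_N\big(1-2\operatorname{fr}(y/\ell)+o(1)\big),\qquad y\in\mathcal I.$$
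Using (2.13) at both ends of $\mathcal I$, we get $|b_w|\le(2\varepsilon+o(1))\mathcal E_N$. But $b_w$ does not depend on $\varepsilon$. Hence $b_w=o(\mathcal E_N)$ uniformly in $w$, and (2.3) follows. ∎

## 3. Expansions

In this section $\delta\le\delta_0(\varepsilon)$ and $0\le x\le2\ln(1/\delta)$. Write $\xi=\xi_1$ and $\Lambda=1+x$. For a real random variable $Z$ put
$$d(Z)=\big(2-2|\mathbf Ee^{iZ}|\big)^{1/2},$$
and let $D(t)=\sqrt N\,d(t\xi)$.

**Lemma 3.1.** *We have $D(t)\ge|t|/2-1$ for $|t|\le L$, and*
$$\int_{L\le|t|\le H}e^{-D(t)^2/8}\,dt\ll\frac1{1+M}.$$

*Proof.* Since $X_1'=\xi+(X_1'-Y_1)+x\eta_1/2$, Lemmas 4.1 and 4.2 give
$$D(t)\ge\sqrt N\,d(tX')-2\sqrt\delta-|t|x\sqrt v/2.\tag{3.1}$$
For $|t|\le L$, the first term on the right is at least $\sqrt{2/3}\,|t|$, by (2.7). As $x\sqrt v\le2\sqrt\delta\ln(1/\delta)$ is small, the first claim follows.

For the second claim we may assume $H>L$. On $[L,H]$ the first term on the right of (3.1) is at least $\sqrt{2M}$. The definition of $H$ then gives $D(t)\ge\varepsilon\sqrt{2M}-1$.

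Divide $[L,H]$ into at most $1+M$ closed intervals of length at most $L$. Let $t_0$ minimize $D$ on one of them. For $t$ in that interval, Lemma 4.1 gives
$$2D(t)\ge D(t)+D(t_0)\ge D(t-t_0)\ge|t-t_0|/2-1.$$
The two lower bounds imply $D(t)^2\ge\varepsilon^2M/2+(t-t_0)^2/64-1$. Since $D$ is even, the integral is $O((1+M)e^{-\varepsilon^2M/16})$, which proves the claim. ∎

**Lemma 3.2.** *If $A$ has at least $N/4$ elements, then $\mathbf P\{W_A\in\mathcal I\}\ll|\mathcal I|+1/H$ for every interval $\mathcal I$ of length $|\mathcal I|$.*

*Proof.* We have $|\mathbf Ee^{itW_A}|\le e^{-D(t)^2/8}$. By Lemma 3.1, the integral of this function over $[-H,H]$ is $O(1)$. The Fourier transform of $K_H(w)=HK(Hw)$, with $K$ from (2.6), is $(1-|t|/H)_+$. Hence $\mathbf EK_H(W_A-y)\ll1$ for all $y$. It remains to note that $K_H\ge cH$ on $[-1/H,1/H]$. ∎

**Lemma 3.3.** *For $x-\varepsilon/H\le y\le x$,*
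$$|\mathbf P\{W>y\}-1+G(x)|\le(1+3\varepsilon)\frac{\pi\varphi(x)}H+O\Big(\delta+\frac{\sqrt\delta}{1+M}\Big).$$

*Proof.* We work on the line $z=\varepsilon+it$. This produces a factor $e^{-\varepsilon y}$, which absorbs powers of $\Lambda$. Put $m(z)=\mathbf Ee^{zW}$ and
$$g(w)=\varphi(w)\Big(1+\frac\kappa6(w^3-3w)-\frac{\kappa x}2(w^2-1)\Big),\qquad\bar g(y)=\int_y^\infty g(w)\,dw.$$
Then $\bar g(x)=1-G(x)$, and
$$m_0(z):=\int e^{zw}g(w)\,dw=e^{z^2/2}\big(1+\kappa(z^3/6-xz^2/2)\big).$$

*Step 1.* We show that
$$\int_{|t|\le L}|m-m_0|\,dt+\int_{|t|>L}|m_0|\,dt\ll\Lambda^4\delta,\qquad\int_{L\le|t|\le H}|m|\,dt\ll\frac1{1+M}.\tag{3.2}$$
By Lemma 4.2, each of
$$N\mathbf E\xi,\qquad N\mathbf E\xi^2-1+x\kappa,\qquad N\mathbf E\xi^3-\kappa,\qquad N\mathbf E\xi^4$$
is $O(\Lambda^4\delta)$. Also $\xi\le1+x/(2N)\le2$. Taylor's formula gives
$$N(\mathbf Ee^{z\xi}-1)=z^2/2+\kappa(z^3/6-xz^2/2)+O\big(\Lambda^4\delta(1+|t|)^4\big).$$
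For $|t|\le\delta^{-1/10}$ the last two terms are small. Taking logarithms, and using $\kappa^2+1/N\ll\delta$, we find in this range
$$m(z)-m_0(z)\ll\Lambda^4\delta(1+|t|)^6e^{-t^2/2}.\tag{3.3}$$

For arbitrary $t$, let $\theta$ be an argument of $\mathbf Ee^{z\xi}$, and put $b=|e^{it\xi}-e^{i\theta}|\le2$. Then $be^{\varepsilon\xi/2}\ge b-|\xi|$, so $b^2e^{\varepsilon\xi}\ge b^2/2-\xi^2$. Also $\mathbf Eb^2\ge D(t)^2/N$. Therefore
$$|\mathbf Ee^{z\xi}|=\mathbf Ee^{\varepsilon\xi}(1-b^2/2)\le1+O(1/N)-D(t)^2/(4N),$$
and $m(z)\ll e^{-D(t)^2/4}$. Use this bound and Lemma 3.1 for $|t|>\delta^{-1/10}$, together with $m_0(z)\ll(1+|t|)^3e^{-t^2/2}$. In combination with (3.3), this proves (3.2).

*Step 2.* We use Prawitz's smoothing in the following rescaled form of Vaaler (1985, Lemma 5 and Theorem 6). There is an even integrable function $J$ such that
$$\Big|\mathbb I\{w>0\}-\int_{-\infty}^wJ\Big|\le\pi K(w)\qquad\text{for all real }w.$$
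Its Fourier transform $\hat J(t)=\int e^{itw}J(w)\,dw$ equals $\pi t(1-|t|)\cot\pi t+|t|$ for $0<|t|<1$, and vanishes for $|t|\ge1$. In particular, $\hat J$ is bounded and $|\hat J(t)-1|\le ct^2$. Recall that $\hat K(t)=(1-|t|)_+$.

Put $J_H(w)=HJ(Hw)$ and $q(w)=e^{-\varepsilon w}\mathbb I\{w>y\}$. We can write
$$q(w)=e^{-\varepsilon y}\mathbb I\{w>y\}-\varepsilon\int q(w')\,\mathbb I\{w>w'\}\,dw'.$$
Applying Vaaler's inequality to each indicator, we get
$$|q(w)-q*J_H(w)|\le\frac\pi H\big(e^{-\varepsilon y}K_H(w-y)+\varepsilon\,q*K_H(w)\big).$$
Substitute $w=W$, multiply by $e^{\varepsilon W}$, and take expectations. Fourier inversion yields
$$|\mathbf P\{W>y\}-I_1|\le\pi I_2/H,\tag{3.4}$$
where
$$I_1=\frac1{2\pi}\int\hat J(t/H)\frac{e^{-zy}}z\,m(z)\,dt,\qquad I_2=\frac1{2\pi}\int\hat K(t/H)\,e^{-zy}\Big(1+\frac\varepsilon z\Big)m(z)\,dt.$$

If $m$ is replaced by $m_0$, and $\hat J,\hat K$ by 1, these integrals become $\bar g(y)$ and $g(y)+\varepsilon\bar g(y)$. Since $|e^{-zy}|\ll\Lambda^{-4}$, (3.2) gives
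$$I_1-\bar g(y)\ll\delta+\frac1{H^2}+\frac1{L(1+M)},\qquad I_2-g(y)-\varepsilon\bar g(y)\ll\delta+\frac1H+\frac1{1+M}.$$
By (2.11), $1/H\le1/L\ll\sqrt\delta$. On $[y,x]$ we therefore have $g=\varphi(x)+O(\sqrt\delta)$, and so
$$\bar g(y)=1-G(x)+(x-y)\varphi(x)+O(\delta)\le2\varphi(x)+O(\sqrt\delta).$$
In the last step we used $1-\Phi(x)\le2\varphi(x)$ for $x\ge0$. Substituting these estimates into (3.4) proves the lemma. ∎

## 4. Auxiliary Results

**Lemma 4.1.** *For any real random variables $Z$ and $Z'$,*
$$d(Z\pm Z')\le d(Z)+d(Z'),\qquad d(Z)^2\le\operatorname{Var}Z,\qquad d(Z)^2\le4\mathbf P\{Z\ne0\}.$$
*Along a sequence with $\operatorname{ess\,sup}|Z|\to0$, we have $d(Z)^2\ge(1-o(1))\operatorname{Var}Z$.*

*Proof.* The first three claims follow from the identity $d(Z)^2=\min_\theta\mathbf E|e^{iZ}-e^{i\theta}|^2$. For the last, let $Z''$ be an independent copy of $Z$, and note that
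$$d(Z)^2\ge1-|\mathbf Ee^{iZ}|^2=\mathbf E\big(1-\cos(Z-Z'')\big).\qquad∎$$

**Lemma 4.2.** *Each of the numbers*
$$N\mathbf P\{Y\ne X'\},\quad N|\mathbf EY|,\quad|1-N\mathbf EY^2|,\quad|N\mathbf EY^3-\kappa|,\quad N\mathbf EY^4,\quad v$$
*is at most $\delta$. Moreover,*
$$\frac1{4N}\le\delta\le\min\Big\{\frac{\beta_3}{\sqrt N},\frac{\beta_4}N\Big\},\qquad\frac{\beta_3}{\sqrt N}\le\sqrt\delta+\delta,\qquad v\le\frac{\beta_4-1}N.$$
*If $\delta\le1$ and the index sets $A,A'$ are equal or disjoint, then*
$$\mathbf Ee^{S_A}\le c,\qquad\mathbf E\eta_A^2\le c\delta,\qquad\mathbf E\,\eta_A^2e^{S_{A'}}\le c\delta.$$

*Proof.* The first list follows by separating the events $|X'|\le1$ and $|X'|>1$. The upper bounds for $\delta$ are immediate. By the Cauchy–Schwarz inequality, $N\mathbf E|Y|^3\le\sqrt\delta$. Hence $1/\sqrt N\le\beta_3/\sqrt N\le\sqrt\delta+\delta$, which also gives $\delta\ge1/(4N)$. The variable $Y^2$ is a 1-Lipschitz function of $(X')^2$, so $v\le(\beta_4-1)/N$.

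Now let $\delta\le1$. Then $|\mathbf Ee^Y-1|\le|\mathbf EY|+\mathbf EY^2\le2/N$, which bounds $\mathbf Ee^{S_A}$. For $\theta=0,1$ the preceding estimates give
$$|\mathbf E\,\eta_1e^{\theta Y_1}|\le c\sqrt\delta/N,\qquad\mathbf E\,\eta_1^2e^{\theta Y_1}\le c\delta/N.$$
Expanding $\eta_A^2$ and using independence, we obtain the last two claims. ∎

**Lemma 4.3.** *Let $X$ be given by (2.5), with $U$ fixed as there and $0<p\le1$. Suppose that $h\to0$, $s=2\pi a/h\to0$ and $\nu=ah\sqrt s$. Then for every $\tau_0>0$, uniformly in $p$,*
$$\inf_{\tau\ge\tau_0}d(\tau X)^2\ge(1-o(1))\,s^2p\,(m_4-p).$$

*Proof.* It suffices to prove the bound along arbitrary sequences $\tau\ge\tau_0$ and $p$, and we may pass to subsequences. We have $d(\tau X)^2\ge p\,d(\tau X_0)^2$. So the bound holds if $d(\tau X_0)/s\to\infty$, and we may assume $d(\tau X_0)=O(s)$.

Write $\tau=2\pi j/h+\alpha$, with an integer $j\ge0$ and $|\alpha|\le\pi/h$. Put $\omega=\tau a$ and $Q(y)=\alpha y+\omega y^2$. As $Z$ is a multiple of $h$,
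$$\tau X_0\equiv Q(Z)+\tau\nu U'\pmod{2\pi}.$$
By independence,
$$\Big|\frac{\sin\tau\nu}{\tau\nu}\Big|\cdot\big|\mathbf Ee^{iQ(Z)}\big|=1-O(s^2).$$
Hence $|\mathbf Ee^{iQ(Z)}|\to1$ and $\tau\nu=O(s)$. The latter gives $\omega h=\tau\nu/\sqrt s\to0$.

The density of $Z+hU'/2$ is obtained by averaging the density of $U$ over cells of length $h$. It therefore converges to the density of $U$ in $L^1$. Also $Q(Z+hU'/2)=Q(Z)+\alpha hU'/2+O(\omega h)$. Consequently
$$\mathbf Ee^{iQ(U)}=\frac{\sin(\alpha h/2)}{\alpha h/2}\,\mathbf Ee^{iQ(Z)}+o(1),\tag{4.1}$$
and the fraction is at least $2/\pi$.

The left side of (4.1) is the characteristic function of $(U,U^2)$ at $(\alpha,\omega)$. For independent copies $U_1,U_2$ of $U$, the vector $(U_1+U_2,U_1^2+U_2^2)$ has a density. So this characteristic function vanishes at infinity, and has modulus less than 1 away from the origin. By (4.1), the sequence $(\alpha,\omega)$ is bounded. The fraction in (4.1) then tends to 1, which forces $(\alpha,\omega)\to0$.

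Since $\tau\ge\tau_0$, it follows that eventually $j\ge1$. Thus $\omega\ge(1-o(1))s$.

Modulo $2\pi$, the variable $\tau X$ equals $\chi(\alpha Z+\omega Z^2+\tau\nu U')$, which tends to zero uniformly. By symmetry, $\chi Z$, $\chi Z^2$ and $\chi U'$ are uncorrelated. Lemma 4.1 gives
$$d(\tau X)^2\ge(1-o(1))\,\omega^2\operatorname{Var}(\chi Z^2)\ge(1-o(1))\,s^2p\,(m_4-p+o(1)).$$
As $m_4-p\ge m_4-1>0$, the lemma follows. ∎

## References

Beckedorf, P. and Rohde, A., *Non-uniform bounds and Edgeworth expansions in self-normalized limit theorems*, arXiv:2207.14402 (2022).

Bentkus, V. and Götze, F., *The Berry–Esseen bound for Student's statistic*, Ann. Probab. **24** (1996), 491–503.

Bentkus, V., Götze, F. and van Zwet, W. R., *An Edgeworth expansion for symmetric statistics*, Ann. Statist. **25** (1997), 851–896.

Beran, R., *Estimated sampling distributions: the bootstrap and competitors*, Ann. Statist. **10** (1982), 212–225.

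Bhattacharya, R. and Qumsiyeh, M., *Second order and $L^p$-comparisons between the bootstrap and empirical Edgeworth expansion methodologies*, Ann. Statist. **17** (1989), 160–169.

Bloznelis, M. and Putter, H., *Second order and bootstrap approximation to Student's t statistic*, preprint (1998); journal version in Theory Probab. Appl. **47** (2003), 300–307.

Bobkov, S. G., *Central limit theorem and Diophantine approximations*, arXiv:1706.09643 (2017).

Chung, K. L., *The approximate distribution of Student's statistic*, Ann. Math. Statist. **17** (1946), 447–465.

Esseen, C.-G., *Fourier analysis of distribution functions*, Acta Math. **77** (1945), 1–125.

Esseen, C.-G., *A moment inequality with an application to the central limit theorem*, Skand. Aktuarietidskr. **39** (1956), 160–170.

Götze, F. and Bloznelis, M., *Edgeworth approximations for distributions of symmetric statistics*, arXiv:2102.03589 (2021).

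Hall, P., *Edgeworth expansion for Student's t statistic under minimal moment conditions*, Ann. Probab. **15** (1987), 920–931.

Hall, P. and Wang, Q., *Exact convergence rate and leading term in central limit theorem for Student's t statistic*, Ann. Probab. **32** (2004), 1419–1437.

Jing, B.-Y., Shao, Q.-M. and Wang, Q., *Self-normalized Cramér-type large deviations for independent random variables*, Ann. Probab. **31** (2003), 2167–2215.

Prawitz, H., *Limits for a distribution, if the characteristic function is given in a finite domain*, Skand. Aktuarietidskr. (1972), 138–154.

Singh, K., *On the asymptotic accuracy of Efron's bootstrap*, Ann. Statist. **9** (1981), 1187–1195.

Vaaler, J. D., *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc. **12** (1985), 183–216.
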